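# Selection and Mutation among One-Period Learners Lead to Nash Equilibrium in Nondegenerate Bimatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Two populations are randomly matched to play a nondegenerate bimatrix game. Agents inherit rules that may react, however weakly, to the previous opponent's action. Learning is fast, and rules spread under the replicator dynamics. New rules, drawn from a distribution with full support, enter in small random shares at a rate proportional to their payoff advantage. If all pure strategies are initially present, play converges to an exact Nash equilibrium with probability one. From almost every such initial state the limit has index +1. In games larger than 2×2, every equilibrium of index +1 is the limit with positive probability, unless play starts in equilibrium. When rules cannot react at all, convergence to a mixed equilibrium has probability zero from almost every such initial state.

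# 1 Introduction

One aim of evolutionary game theory is to derive Nash equilibrium from the spread of successful behaviour, and in doing so to discard implausible equilibria. Mixed equilibria of asymmetric games have been the main obstacle. They are never asymptotically stable under the replicator dynamics (Hofbauer and Sigmund, 1988), and in many games there is no other equilibrium.

Hopkins (1997) suggested that the remedy lies in heterogeneity. He added a type of agent who plays a best reply to the last opponent met, and let selection act on the outcome of this learning. He obtained convergence in 2×2 games and in the example of Shapley (1964), while the mixed equilibrium of a 2×2 coordination game remained unstable. This raises two questions. Can such elementary learning bring evolution to equilibrium in general? If so, to which equilibria?

We answer both for nondegenerate two-player games. We keep Hopkins' matching, his one period of memory and his separation of time scales. We let evolution choose the way in which agents react, by admitting mutants with arbitrary reactions up to a fixed strength, which may be as small as we please. Only mutants that earn more than their population's average can enter. The process does not change with time, uses no information about the other population's payoffs, and is the same for all games of a given size.

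There are three results.

1. Under selection alone, every mixed equilibrium of index +1 can be made stable by an arbitrarily small share of learners in one of the two populations, the remaining agents playing suitable fixed mixed strategies. An equilibrium of index −1 is unstable in every population that contains fixed types for its pure strategies (Theorem 1).
2. With mutation, play converges almost surely from every initial state containing all pure strategies. For almost every such state the limit has index +1. In games larger than 2×2, each equilibrium of index +1 has positive probability from each such state that is out of equilibrium (Theorem 2).
3. Without learning, and for almost every such state, the same process has probability zero of converging to a mixed equilibrium (Proposition 1).

The index has a long association with stability. Demichelis and Ritzberger (2003) show that index +1 is necessary for a regular equilibrium to be stable under a wide class of dynamics. Hofbauer (2003) proposed the equilibria of index +1 as the "sustainable" ones, and they have been characterised statically by von Schemde and von Stengel (2008) and Govindan et al. (2023). Hofbauer also stated a dynamic converse, which Du (2026) proves for generic symmetric two-player games. That result is local, and its dynamic is built for the equilibrium in question. So are the higher-order dynamics of Toonsi and Shamma (2025), who also show that no one dynamic in their class serves for all games. Here a single process converges globally and has these equilibria as its limits.

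Global convergence is known for procedures based on random search. In the regret testing of Foster and Young (2006), players redraw their strategies when a statistical test fails, and play is near equilibrium most of the time. Germano and Lugosi (2007) obtain almost sure convergence in generic games by changing the parameters of the test over time. We borrow from this work the argument that a process which can always reach a trap will eventually fall into one. The difference is that our agents run no tests and every entry is payoff-improving. It has to be shown that traps exist at mixed equilibria, and that improving entries can reach them. The proof relies on unlikely runs of mutations and gives no useful bound on the time taken.

# 2 Learning, Selection and Mutation

Two infinite populations are repeatedly and randomly matched. Their strategy sets are $I=\{1,\dots,n\}$ and $J=\{1,\dots,m\}$, with $n\ge m\ge2$. If the populations play $z$ and $w$, the payoff vectors are $Aw$ and $Bz$. We write $\Delta(S)$ for the mixed strategies with support in $S$, $e_i$ for a pure strategy, $\mathbf 1$ for a vector of ones and $|\cdot|$ for the $\ell^1$ norm. The letters $c$ and $C$ denote positive constants that may change from line to line.

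Throughout, the game is *nondegenerate*: no mixed strategy has more pure best replies than the size of its support. Almost all games are nondegenerate. The following consequences are standard (von Stengel, 2002).

- **(N1)** There are finitely many equilibria. At an equilibrium $E=(z^*,w^*)$ the supports $S$ and $T$ have the same size $d+1$, and unused strategies earn strictly less. We call $E$ *pure* if $d=0$ and *mixed* otherwise.
- **(N2)** Let $V$ and $W$ be the spaces of vectors that sum to zero and are supported on $S$ and $T$. The maps $\hat A:W\to V$ and $\hat B:V\to W$, obtained from $A$ and $B$ by orthogonal projection, are invertible.
- **(N3)** The mixed strategies with at least $k$ pure best replies form finitely many polytopes of codimension at least $k-1$.

The *index* of $E$ is the sign of $\det(-\hat A\hat B)$, and is +1 if $E$ is pure. The indices sum to +1 (Shapley, 1974), so some equilibrium has index +1.

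Fix $\kappa\in[0,1)$, the maximal strength of learning. A *rule* for the first population is an $n\times m$ matrix $\phi$ with columns in $\Delta(I)$ such that
$$|\phi e_j-\phi e_{j'}|\le2\kappa\quad\text{for all }j,j'. \tag{1}$$
An agent whose last opponent played $j$ now plays $\phi e_j$. These are the reactive strategies of Nowak and Sigmund (1990), used against changing opponents. One example applies Hopkins' best-reply rule with probability $\kappa$ and a fixed strategy otherwise. A rule with identical columns is called *constant* and is identified with a mixed strategy. Agents with other rules are *learners*. If $\kappa=0$ there are none.

A *type* is a nonempty repertoire $S\subseteq I$ together with a rule whose columns lie in $\Delta(S)$. The types with repertoire $S$ form a convex polytope $\Theta_1(S)$, and the type space $\Theta_1$ is the disjoint union of these polytopes. The *pure type* $i$ is the only member of $\Theta_1(\{i\})$. Rules $\psi$ and the space $\Theta_2$ are defined in the same way for the second population.

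A *state* $\xi=(\mu,\nu)$ is a pair of probability measures on $\Theta_1$ and $\Theta_2$. We give the states the bounded Lipschitz metric, which makes them a compact space and is dominated by total variation. The process itself visits only *finite* states, those with finitely many types.

Let $P=\int\phi\,d\mu$ and $Q=\int\psi\,d\nu$ be the aggregate rules. Within a generation, the strategy frequencies follow $z(s+1)=Pw(s)$ and $w(s+1)=Qz(s)$. As in Hopkins (1997), fitness is determined by the limit $(z,w)$ of this process, which we call the *play* of the state. An agent's last and present opponents are independent, so type $\phi$ earns $\phi w\cdot Aw$. *Selection* is the replicator dynamic for the shares of the types,
$$\dot x_\phi=x_\phi\,(\phi w-z)\cdot Aw,\qquad \dot y_\psi=y_\psi\,(\psi z-w)\cdot Bz. \tag{2}$$
Define
$$K=\begin{pmatrix}0&P\\Q&0\end{pmatrix},\qquad D_1=\int(\phi w-z)(\phi w-z)^{\top}d\mu,\qquad D_2=\int(\psi z-w)(\psi z-w)^{\top}d\nu .$$
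We let $K$ act on pairs of vectors that each sum to zero.

**Lemma 1** *The operator $K$ has norm at most $\kappa$. Learning converges to a unique limit, which is a smooth function of $(P,Q)$. Under selection,*
$$(\mathrm{Id}-K)\begin{pmatrix}\dot z\\ \dot w\end{pmatrix}=\begin{pmatrix}D_1Aw\\ D_2Bz\end{pmatrix}. \tag{3}$$

**Proof:** A vector $h$ that sums to zero is $|h|/2$ times a difference of two mixed strategies. So (1) gives $|Ph|\le\kappa|h|$, and likewise for $Q$. Learning is therefore an affine contraction. Differentiating $z=Pw$ gives $\dot z-P\dot w=\dot Pw$, and $\dot Pw=D_1Aw$ by (2). The second population is treated in the same way. □

The link between short samples and convergent learning is studied more generally by Heller and Mohlin (2018).

Let $r_1=\max_i(Aw)_i-z\cdot Aw$, define $r_2$ similarly, and put $r=r_1+r_2$. Then $r=0$ exactly when play is a Nash equilibrium. No type in population $k$ grows at a rate above $r_k$, and so
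$$\sum|\dot x_\phi|+\sum|\dot y_\psi|\le2r. \tag{4}$$

It remains to describe mutation. Fix finite measures $\Lambda_1,\Lambda_2$ with full support on $\Theta_1,\Theta_2$, and a positive probability density $f$ on an interval $(0,\bar\epsilon)$, where $\bar\epsilon<1$. The total masses of the $\Lambda_k$, and $\bar\epsilon$, may be arbitrarily small. An *entry* of type $\phi$ with share $\epsilon$ replaces $\mu$ by $(1-\epsilon)\mu+\epsilon\delta_\phi$. Such entries occur at rate
$$\big[(\phi w-z)\cdot Aw\big]_+\,\Lambda_1(d\phi)\,f(\epsilon)\,d\epsilon, \tag{5}$$
and correspondingly in the second population. Between entries the state follows (2).

That a mutant gains a foothold with probability proportional to its advantage is Haldane's (1927) approximation, and is usual in adaptive dynamics (Champagnat and Méléard, 2011). Unlike that literature, we do not make mutation infinitely slow.

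An initial state is *admissible* if it is finite and contains all $n+m$ pure types. "Almost every" refers to Lebesgue measure on the shares, for any given list of types. Let $\mathcal G$ be the event $\int_0^\infty r\,dt<\infty$.

Whenever an equilibrium $E$ is under discussion, we write $u=(z-z^*,w-w^*)$, let $\hat u$ be its orthogonal projection on $V\times W$, and let $\ell=\sum_{i\notin S}z_i+\sum_{j\notin T}w_j$. Then $|u-\hat u|=2\ell$.

**Lemma 2** *Almost surely, $\mathcal G$ occurs if and only if there are finitely many entries. Along any path of (2) with $\int r\,dt<\infty$, play converges to an equilibrium $E$, and $\int|u|\,dt<\infty$.*

**Proof:** Pure types are isolated points and so have positive $\Lambda_k$-measure. A pure best reply has advantage $r_k$, and no type has more. The total rate of entry therefore lies between $cr$ and $Cr$, which gives the first claim.

Under (2), $r$ is Lipschitz in time, so integrability gives $r\to0$. Play is continuous and there are finitely many equilibria, so play converges to one of them. Near it,
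$$r_1=\sum_i z_i\Big(\max_k(Aw)_k-(Aw)_i\Big)\ \ge\ c\sum_{i\notin S}z_i+c\max_{i,k\in S}\big((Aw)_k-(Aw)_i\big),$$
and similarly for $r_2$. Hence $r\ge c\ell$ and, by (N2), $r\ge c|\hat u|-C\ell$. It follows that $|u|\le Cr$. □

# 3 Equilibrium

In this section there is no mutation. Let $E$ be a mixed equilibrium. In any state with play $E$, the types that are present respond to strategies in $T$ with strategies in $S$, and conversely. Such a state is a rest point. The operator $K$ preserves $V\times W$, and (3) suggests that stability is governed by
$$H=(\mathrm{Id}-K)^{-1}\begin{pmatrix}0&D_1\hat A\\ D_2\hat B&0\end{pmatrix}\quad\text{on }V\times W. \tag{6}$$
Without learners $K=0$ and $H$ has zero trace, which is the familiar difficulty. We call $H$ *stable* if all its eigenvalues have negative real part.

The rest points are not isolated, and invaders can be of any type. We therefore show directly that a stable $H$ is enough.

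**Lemma 3** *Let $\xi^*$ have play $E$, be concentrated on $\Theta_1(S)$ and $\Theta_2(T)$, and have $H$ stable. For each $\beta>0$ there is a neighbourhood of $\xi^*$ such that the path of (2) from any finite state in it stays within $\beta$ of $\xi^*$, satisfies $\int r\,dt\le\beta$, and has play converging to $E$.*

**Proof:** Write $Aw^*=a\mathbf 1-g$, where $g$ is zero on $S$ and positive elsewhere. In every state, $D_1\mathbf 1=0$ and $|D_1g|\le2z\cdot g\le C\ell$. The same holds in the second population. Thus (3) gives
$$\frac{d\hat u}{dt}=M(\xi)\hat u+O(\ell),$$
where $M$ is continuous and $M(\xi^*)=H$. Choose a Euclidean norm $\|\cdot\|$ whose square is a strict Liapunov function for $H$. In a small ball $N$ about $\xi^*$ we have $d\|\hat u\|/dt\le-c\|\hat u\|+C\ell$. So, while the path remains in $N$,
$$\int_0^t|u|\le C\Big(|u(0)|+\int_0^t\ell\Big). \tag{7}$$

Let $o_1=1-\mu(\Theta_1(S))$, define $o_2$ likewise, and put $o=o_1+o_2$. A type in $\Theta_1(S)$ has $(\phi w-z)\cdot Aw^*=z\cdot g$. Hence
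$$-\dot o_1=(1-o_1)\,z\cdot g+\int_{\Theta_1(S)}(\phi w-z)\cdot A(w-w^*)\,d\mu .$$
The integrand has mean zero under $\mu$, so the integral is $O(o_1|u|)$. Adding the equation for $o_2$ and integrating,
$$c\int_0^t\ell\le o(0)+C\Big(\sup_N o\Big)\int_0^t|u|. \tag{8}$$
Shrinking $N$ does not worsen the constants, and makes $\sup_No$ as small as we wish. Then (7) and (8) yield $\int_0^t|u|\le C(|u(0)|+o(0))$.

Since $r\le C|u|$, a bound of the same form holds for $\int_0^t r$ and, by (4), for the distance travelled. A path that starts close enough to $\xi^*$ therefore never leaves $N$ and satisfies the stated bounds. Finally, $u$ is Lipschitz and integrable, so $u\to0$. □

To construct such a state we use a theorem of Sourour (1986). It says that a nonscalar invertible matrix over a field is a product of two matrices over that field with arbitrarily prescribed eigenvalues, provided that the product of all these eigenvalues is its determinant. We also make one population change much more slowly than the other, a device used in different settings by Fisher and Fuller (1958) and Leslie and Collins (2003).

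**Lemma 4** *Let $\kappa>0$, let $E$ be mixed with index +1, and let $0<\sigma<1$. There are arbitrarily short vectors $v_1,\dots,v_d\in V$ and a finite population $\nu^*$ on $\Theta_2(T)$ with the following properties.*

*(i) Learners have share $\sigma$ in $\nu^*$, and every type in $\nu^*$ always gives positive probability to each strategy in $T$.*

*(ii) Suppose that the aggregate rule of $\mu$ is the constant $z^*$, and that against $w^*$ its types play $z^*\pm v_1,\dots,z^*\pm v_d$ in equal proportions. Then $(\mu,\nu^*)$ has play $E$ and $H$ is stable.*

**Proof:** For such a $\mu$ we have $D_1=d^{-1}\sum_av_av_a^\top$, which can be any small positive definite operator on $V$. If $d\ge2$, choose it so that $\hat BD_1\hat A$ is not scalar. This is possible because $D_1\mapsto\hat BD_1\hat A$ is injective. As the index is +1, $\det(-\hat BD_1\hat A)>0$. By Sourour's theorem, or trivially if $d=1$,
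$$-\hat BD_1\hat A=L_1L_2,$$
where $L_1$ and $L_2$ are operators on $W$ with positive eigenvalues.

Let $\Pi$ be the orthogonal projection on $V$. Give share $\sigma$ to the learner
$$\psi z=w^*+\frac{\alpha}{\sigma}L_1^{-1}\hat B\,\Pi(z-z^*).$$
Fix $\alpha>0$ so small that $\psi$ satisfies (1) and (i). Divide the rest of the population equally among the constants $w^*\pm\gamma b_k$, where $b_1,\dots,b_d$ is an orthonormal basis of $W$ and $\gamma>0$ is small.

Play is then $E$, and $D_2=\delta\,\mathrm{Id}$ on $W$ with $\delta=(1-\sigma)\gamma^2/d$. Also $P=0$ on $W$ and $Q=\alpha L_1^{-1}\hat B$ on $V$. Hence
$$H=\begin{pmatrix}0&D_1\hat A\\ \delta\hat B&-\alpha L_2\end{pmatrix},\qquad \det(s\,\mathrm{Id}-H)=\det\big(s^2\mathrm{Id}+\alpha sL_2+\delta L_1L_2\big).$$
As $\delta\to0$, $d$ of the roots tend to the eigenvalues of $-\alpha L_2$. To find the others, put $s=\delta s'$ and divide by $\delta^d$. The limit is $\det(\alpha s'\mathrm{Id}+L_1)\det L_2$, so the remaining $d$ roots are asymptotic to the eigenvalues of $-\delta L_1/\alpha$. Thus $H$ is stable for small $\gamma$. □

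**Theorem 1** *Let $0<\kappa<1$, and let $E$ be a mixed equilibrium of a nondegenerate game.*

*(a) If $E$ has index +1, then for every $\sigma\in(0,1)$ there is a finite state with play $E$, with no learners in the first population and a share $\sigma$ in the second, that is stable under selection. Paths from all nearby finite states remain nearby, and their play converges to $E$.*

*(b) If $E$ has index −1, then at every finite state with play $E$ that contains the pure types in $S$ and $T$, the linearisation of (2) has a positive eigenvalue.*

**Proof:** For (a), let $\mu$ consist of the constants $z^*\pm v_a$ with repertoire $S$, and apply Lemmas 3 and 4.

For (b), the pure types make $D_1$ and $D_2$ positive definite on $V$ and $W$. Moreover $\det(\mathrm{Id}-K)>0$ on $V\times W$, because $K$ has norm less than one. By (6), $\det(-H)$ has the sign of $\det(-\hat A\hat B)$, which is negative. So $H$ has a positive eigenvalue.

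Consider the shares of the types that are present. For all values of these shares, play lies in $\Delta(S)\times\Delta(T)$, and (3) reads $\dot u=M(\xi)u$ exactly, with $M=H$ at the rest point. Let $L$ be the linearisation of (2) there, and let $F$ be the derivative of $u$ with respect to the shares. Differentiating gives $FL=HF$. Changing the shares of the pure types by $h\in V\times W$ changes $u$, to first order, by $(\mathrm{Id}-K)^{-1}h$. Hence $F$ is onto, and every eigenvalue of $H$ is an eigenvalue of $L$. □

We will also need to know that certain limits are exceptional.

**Lemma 5** *Fix a finite list of types, possibly with repetitions, that includes the pure types. Let $E$ be mixed, and suppose that either $E$ has index −1 or $\kappa=0$. The positive shares from which (2) has $\int r\,dt<\infty$ and play converging to $E$ form a null set.*

**Proof:** Along such a path the shares converge by (4), and $\int|u|\,dt<\infty$ by Lemma 2. The growth rate of a pure type in $S$ or $T$ is $O(|u|)$, so these types have positive shares in the limit.

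Suppose first that $\kappa>0$ and the index is −1. By Theorem 1(b), and because faces are invariant, the limit is a rest point with a positive eigenvalue. The vector field extends smoothly beyond the boundary. By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), each such rest point has a neighbourhood in which the points whose paths never leave it lie on a $C^1$ manifold of positive codimension. Countably many of these neighbourhoods cover all such rest points. Our path is on one of the manifolds at some integer time, and the flow preserves null sets. This covering argument is standard (Panageas and Piliouras, 2017).

Now let $\kappa=0$, so that types are mixed strategies $p$ and $q$. We adapt the volume argument of Hofbauer and Sigmund (1988). Fix positive reference weights and consider shares $x_p\propto x_p^0e^{p\cdot\theta}$ and $y_q\propto y_q^0e^{q\cdot\eta}$, where $(\theta,\eta)\in\mathbf R^{n+m}$. Selection becomes
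$$\dot\theta=Aw(\eta),\qquad\dot\eta=Bz(\theta),$$
which preserves volume.

On the paths in question, $(\theta-tAw^*,\eta-tBz^*)$ has a limit $(\theta^\infty,\eta^\infty)$. Then $z^*$ is the mean of the types $p\in\Delta(S)$ under weights proportional to $x_p^0e^{p\cdot\theta^\infty}$. These types include the vertices of $\Delta(S)$. By strict convexity of the logarithm of the sum of the weights, this fixes $\theta_i^\infty-\theta_k^\infty$ for all $i,k\in S$. So the limits lie in a proper affine subspace.

If the corresponding initial points $(\theta,\eta)$ had positive volume, Egorov's theorem would give a subset of positive volume on which convergence is uniform and the limits are bounded. The volume of its images would tend to zero, which is impossible. This holds for all reference weights, so Fubini's theorem in logarithmic coordinates completes the proof. □

# 4 Profitable Entries

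We now ask where mutation can lead. In this section $\kappa>0$ and there is no selection. An entry is *profitable* if the entrant earns strictly more than the current average. For any state $\xi$, finite or not, let $\mathcal R(\xi)$ be the closure of the set of states obtainable from $\xi$ by finitely many profitable entries. We say that states in $\mathcal R(\xi)$ can be *reached*.

Several entries of one type amount to a single entry, whose share can be any number below one. Three further observations will be used repeatedly. They apply to either population.

- **(R1)** If $\xi'\in\mathcal R(\xi)$, then $\mathcal R(\xi')\subseteq\mathcal R(\xi)$. This is because entries act continuously and profitability is an open condition.
- **(R2)** Suppose that some $i\in S$ earns more than the average. Then the result of an entry by a type $\phi\in\Theta_1(S)$ that earns *at least* the average can be reached. Indeed, $\phi$ is a limit of the profitable types $(1-\delta)\phi+\delta e_i\mathbf 1^\top$.
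- **(R3)** Under the same supposition, $\mu$ can be *replaced* by any finite $\mu'$ on $\Theta_1(S)$ whose types all satisfy $\phi w=z$. Entries of these types leave play unchanged. By (R2) they lead to $(1-t)\mu+t\mu'$ for any $t<1$, and so in the limit to $\mu'$.

By (R3), a population can acquire variation that is invisible at current play but appears when play changes. We use this to define our targets.

Let $E$ be mixed with index +1. Take $v_a$ and $\nu^*$ from Lemma 4, and fix $j\in T$. For $z\in\Delta(S)$ near $z^*$, let $\mu_z$ give equal weight to the $2d$ types in $\Theta_1(S)$ that play
$$z\ \text{ after observing }j,\qquad z\pm\frac{v_a}{1-w_j^*}\ \text{ after any other observation.}$$
These are valid rules when the $v_a$ are short. The aggregate rule is the constant $z$. All the types play $z$ against $e_j$, while against $w^*$ they play $z\pm v_a$. So $\xi_E=(\mu_{z^*},\nu^*)$ satisfies the hypotheses of Lemma 3.

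The *targets* are these states $\xi_E$, together with all states whose play is a pure equilibrium.

**Lemma 6** *A target can be reached from every state whose play is not an equilibrium. If, in addition, play is completely mixed and $n\ge3$, then for each equilibrium $E$ of index +1 a target with play $E$ can be reached.*

**Proof:** Let $\mathcal P$ be the closed set of plays of reachable states. Let $O$ be the set of completely mixed plays with $r_1>0$ and $r_2>0$. Equivalently, these are the completely mixed plays at which neither $Aw$ nor $Bz$ is a multiple of $\mathbf 1$. Unless stated otherwise, entrants have the full repertoire.

*Step 1: reaching $O$.* This step is symmetric in the players, so suppose that $r_1>0$. The profitable constants form a nonempty open set. For a given share, the new value of $z$ is an injective affine function of the constant that enters. By (N3), one small entry therefore produces a state with $r_1>0$ in which $z$ is completely mixed and has a unique best reply $j$.

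If now $r_2>0$, a small entry of a profitable, completely mixed constant in the second population gives play in $O$. This case always applies if the original play was completely mixed.

Otherwise $Qz=e_j$ with $z$ completely mixed, so $Q$ is the constant $e_j$. Let $i$ be the unique best reply to $j$. Repeated entries of the pure type $i$ are profitable, leave $z$ completely mixed and send it to $e_i$. If $r_2$ becomes positive along the way, we are in the previous case. If not, $(e_i,e_j)$ is an equilibrium and we have reached a target.

From now on we may assume that $\mathcal P$ meets $O$.

*Step 2: moving $w$ when $n\ge3$.* Take a reachable state with play $(z,w)\in O$, and fix $\epsilon\in(0,\bar\epsilon)$. As $n\ge3$, there is a vector $v\ne0$ with $\mathbf 1\cdot v=0$ and $v\cdot Aw=0$. Take it so short that $z\pm v/\epsilon\in\Delta(I)$ and $(z\pm v,w)\in O$.

Let $w'$ be any mixed strategy sufficiently near $w$. Changing the sign of $v$ if necessary, we have $v\cdot Aw'\le0$. Choose a vector $h$ with $h\cdot z=0$ and $h\cdot v=1$. Then $\psi=w\mathbf 1^\top+(w'-w)h^\top$ is a valid rule, and $\psi z=w$. Make four moves.

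1. Replace the first population by the constant $z$ and the second by $\psi$, using (R3).
2. Let the constant $z+v/\epsilon$ enter with share $\epsilon$. It earns the average, so (R2) applies. Play becomes $(z+v,w')\in O$.
3. Replace the second population by the constant $w'$.
4. Let the constant $z+v-v/\epsilon$ enter with share $\epsilon$. Its advantage is $-v\cdot Aw'/\epsilon\ge0$. Play becomes $(z,w')$.

Thus $\{w':(z,w')\in\mathcal P\}$ is both open and closed relative to the set of completely mixed $w'$ for which $Aw'$ is not a multiple of $\mathbf 1$. By (N3) with $k=n\ge3$, that set is connected and dense. Hence $\{z\}\times\Delta(J)\subseteq\mathcal P$.

*Step 3: moving $z$ when $n\ge3$.* Let $Z$ be the set of $z$ for which $(z,w)\in\mathcal P\cap O$ for some $w$. It is nonempty, and $Z\times\Delta(J)\subseteq\mathcal P$ by Step 2.

Take any equilibrium, with supports $S$ and $T$, and any $i\in S$. By (N1) and (N2), there is a completely mixed $w$ to which $i$ is the unique best reply. Given $z\in Z$, reach the play $(z,w)$ and replace the second population by the constant $w$. Entries of the pure type $i$ then give the play $((1-t)z+te_i,\,w)$ for any $t\in[0,1)$. This lies in $O$ for all but at most one $t$.

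So the closure of $Z$ is invariant under moves toward each $e_i$ with $i\in S$, and therefore contains $\Delta(S)$. We conclude that $\Delta(S)\times\Delta(J)\subseteq\mathcal P$. In particular, every pure equilibrium is in $\mathcal P$.

*Step 4: 2×2 games.* At a play in $O$, replace both populations by constants. Each population can now move alone any distance toward a unique best reply. We can therefore follow the path of alternating pure best replies. This either ends at a pure equilibrium, and so at a target, or cycles through all four profiles.

In the latter case the game has a unique equilibrium, which is completely mixed and has index +1. At two profiles of the cycle it is the first player's turn to switch. Given any $z\ne z^*$, start at the one of these where the second player's strategy is not the best reply to $z$. Move the first population to $z$, and then the second to any $w$. By closure, $\mathcal P$ contains all plays.

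*Step 5: reaching $\xi_E$.* Let $E$ be mixed with index +1. In the cases that remain we know that $\Delta(S)\times\Delta(T)\subseteq\mathcal P$. Let $j\in T$ be as in the definition of $\mu_z$. By (N2), there are $z\in\Delta(S)$ arbitrarily near $z^*$ to which $j$ is the unique worst reply within $T$. Reach the play $(z,e_j)$.

Since $\hat A(e_j-w^*)\neq0$ and $z$ has support $S$, some strategy in $S$ earns more than the average. By (R3) we can replace the first population by $\mu_z$. It now plays $z$ whatever the second population does, so the payoffs $Bz$ are fixed.

By Lemma 4(i), each type in $\nu^*$ earns more than $j$, which is the current average, and less than the best strategy in $T$. Introduce these types in increasing order of payoff. Each earns at least the average when it enters, so (R2) applies. We reach $(\mu_z,(1-t)\nu+t\nu^*)$ for any $t<1$, where $\nu$ is the incumbent population. Letting $t\to1$ and then $z\to z^*$ gives $\xi_E$. □

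# 5 Convergence

We return to the full process. Lemma 3 shows that $\xi_E$ is a trap. From any finite state sufficiently near it, the integrated rate of entry along the path of (2) is at most $\log 2$. So with probability at least 1/2 no entry ever occurs, $\mathcal G$ holds and play converges to $E$. The next lemma does the same job for the other targets.

**Lemma 7** *Let $E=(e_i,e_j)$ be a pure equilibrium. There is a $p>0$ such that, from any finite state with play sufficiently near $E$, with probability at least $p$ the event $\mathcal G$ occurs and play converges to $E$.*

**Proof:** Let $X=1-P_{ij}$ and $Y=1-Q_{ji}$. Since $(\mathrm{Id}-K)u=(Pe_j-e_i,\;Qe_i-e_j)$,
$$(1-\kappa)|u|\le2(X+Y)\le(1+\kappa)|u|.$$
Under selection, $\dot X\le r_1X$ and $\dot Y\le r_2Y$. Entries of the pure types $i$ and $j$ do not increase $X$ or $Y$.

We may generate (5) from two independent Poisson processes of proposals, with intensities $\Lambda_k(d\phi)f(\epsilon)d\epsilon$, run on the clocks $\int_0^tr_k$. A proposal is accepted with probability equal to the positive part of its advantage divided by $r_k$. Put $\tau=2+\log(2/\bar\epsilon)$. Consider the event that each process has exactly one proposal up to clock time $\tau$, that it comes before clock time 1, and that it is the pure type used in $E$ with share at least $\bar\epsilon/2$. This has a probability $p>0$ that does not depend on the state.

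On this event, $X+Y$ grows by a factor of at most $e^\tau$ before either clock reaches $\tau$. So if play starts near enough to $E$, it remains in a neighbourhood where $i$ and $j$ are the only best replies. A proposal of one of them is accepted. Its share, at least $\bar\epsilon/2$, then grows at rate $r_k$, so its clock can advance by at most a further $\log(2/\bar\epsilon)$.

Hence neither clock ever reaches $\tau$, and $\mathcal G$ occurs. By Lemma 2, play converges, necessarily to $E$. □

We must also exclude an endless sequence of entries close to a mixed equilibrium.

**Lemma 8** *Let $0\le\kappa<1$. There is a $\delta>0$ such that, almost surely, if play eventually stays within $\delta$ of the set of mixed equilibria, then $\mathcal G$ occurs.*

**Proof:** Near a mixed equilibrium, $|e_i-z|\ge c$ for all $i$. An entry of the pure type $i$ with share $\epsilon$ changes play by $(\mathrm{Id}-K')^{-1}(\epsilon(e_i-z),0)$, where $K'$ refers to the new state. This change has size between $c\epsilon$ and $C\epsilon$. The same is true for the second population.

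Choose $\epsilon_0<\bar\epsilon/2$ small relative to the distances between equilibria, and then $\delta$ small relative to $\epsilon_0$. An entry of a pure type with share in $[\epsilon_0,2\epsilon_0]$ then takes any play within $\delta$ of a mixed equilibrium to a distance greater than $\delta$ from all of them.

Given that an entry occurs, the probability that it is a pure best reply with such a share is bounded below, by (5). By the conditional Borel–Cantelli lemma, if play eventually stays within $\delta$ of the mixed equilibria, there are almost surely only finitely many entries. Now apply Lemma 2. □

**Theorem 2** *Let the game be nondegenerate and let $0<\kappa<1$. Consider the process given by (2) and (5).*

*(a) From every admissible initial state, with probability one, there are finitely many entries and play converges to a Nash equilibrium.*

*(b) From almost every admissible initial state, the limit has index +1 with probability one.*

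*(c) If the game is larger than 2×2, then from every admissible initial state whose play is not an equilibrium, each equilibrium of index +1 is the limit with positive probability.*

**Proof:** We first turn reachability into probability. Suppose that $\mathcal R(\xi)$ meets an open set $U$. Then some finite sequence of profitable entries leads from $\xi$ into $U$. Allow small changes in the starting state and in the types and shares that enter. Allow also selection to act for a short time $h$ in total, which by (4) moves the state very little. The sequence still ends in $U$, and the advantages of the entrants are bounded away from zero.

The measures $\Lambda_k$ have full support, $f$ is positive and the total rate of entry is bounded. So the probability that exactly such a sequence occurs in $[0,h]$ is bounded below, uniformly over finite states in a neighbourhood of $\xi$.

(a) By Lemmas 3 and 7, there is an open set $U$ containing all the targets such that $\mathcal G$ has probability bounded below from finite states in $U$. Take $\delta$ from Lemma 8, and let $\mathcal K$ be the compact set of states whose play is at distance at least $\delta$ from every mixed equilibrium. By Lemma 6, $\mathcal R(\xi)$ meets $U$ for every $\xi\in\mathcal K$. The preceding observation and compactness give a $p>0$ such that $\Pr(\mathcal G)\ge p$ from every finite state in $\mathcal K$.

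Let $\tau_k$ be the first time at or after $k$ that the process is in $\mathcal K$. On $\{\tau_k<\infty\}$, the probability of $\mathcal G$ given the history up to $\tau_k$ is at least $p$. By Lévy's zero-one law, these conditional probabilities converge almost surely to the indicator of $\mathcal G$. So $\mathcal G$ occurs almost surely on the event that every $\tau_k$ is finite. On the complementary event it occurs almost surely by Lemma 8. Lemma 2 now gives (a).

(b) Fix the initial list of types, draw the initial shares from Lebesgue measure, and fix $k\ge0$. Consider the joint law of the initial shares and the times, types and shares of the first $k$ entries, on the event that these entries occur. By (5), it is absolutely continuous with respect to a product of Lebesgue measures and the measures $\Lambda_1,\Lambda_2$.

Fix the times and types, and list each entrant as a new type. The vector of shares just after the $k$th entry is then a function of the initial shares and of $\epsilon_1,\dots,\epsilon_k$. This function is a diffeomorphism onto an open set, since that is true of the flow of (2) and of each map $(x,\epsilon)\mapsto((1-\epsilon)x,\epsilon)$.

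By Lemma 5 and Fubini's theorem, there is probability zero that exactly $k$ entries occur and play converges to an equilibrium of index −1. Summing over $k$ and using (a) gives (b).

(c) Play in an admissible state is completely mixed. By Lemma 6, a target with play $E$ can be reached, so the process enters any neighbourhood of it with positive probability. From there it converges to $E$ with positive probability, by Lemma 3 or Lemma 7. □

Mutation does not achieve this without learning, even when all mixed strategies are available to it.

**Proposition 1** *Let the game be nondegenerate and let $\kappa=0$. From almost every admissible initial state, the probability that play converges to a mixed equilibrium is zero.*

**Proof:** By Lemmas 8 and 2, such convergence almost surely involves $\mathcal G$ and finitely many entries. The argument for Theorem 2(b) now applies, using the case $\kappa=0$ of Lemma 5. □

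In Shapley's game, for example, the only equilibrium is mixed. From almost every admissible state, the probability of converging to it is zero when $\kappa=0$ and one for every $\kappa\in(0,1)$.

# 6 Discussion

Learning plays two parts in the argument. The first is the one identified by Hopkins: a change in one population provokes an immediate response in the other, so that a population's payoffs come to depend on its own composition. This feedback can correct every source of instability in (6) except the sign of a determinant, and that sign is the index. The second is that reactions can spread without changing current play. They allow a population that only ever improves its payoff to steer its opponents anywhere, provided it has at least three strategies.

The feedback also takes the model beyond the usual adjustment dynamics. In the 3×3 pure coordination game, the completely mixed equilibrium has index +1 but minimises the potential, so it is unstable under every dynamic that raises the potential (Govindan et al., 2023). By Theorem 2(c), it is a possible outcome here. Nor do the learners take over. At a mixed limit, the pure types used in equilibrium keep positive shares, as the proof of Lemma 5 shows.

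The results have limits. The stabilising rules need not resemble best replies, the traps we construct may be very small, and we do not claim that selection without mutation converges globally. We have not treated degenerate games, discrete generations, or more than two populations. With three or more populations it is not clear that one period of memory still suffices, and the memory needed in that case is a natural next question.
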